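\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{\bf Lower bounds for the Schulz iteration with Frobenius-optimal coefficients on square random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The method SSHP2 inverts a matrix $A$ by a Schulz-type iteration whose two coefficients minimize $\|I-AX_{k+1}\|_F$ at every step. We prove lower bounds for this method on $n\times n$ matrices with independent, identically and symmetrically distributed subgaussian entries, as $n\to\infty$. We assume exact arithmetic, exact minimization and $X_0=\alpha A^T$. The first step sends the upper edge of the limiting spectrum exactly to zero, which creates two cases. On an event whose probability tends to the Tracy--Widom value $0.8319\ldots$, the method needs at least $(17/8-o(1))\log_3 n$ iterations. At the three matrix products per iteration of the published algorithm, this exceeds the cost of the classical Schulz method scaled by the spectral norm. On an event whose probability tends to the remaining $0.1680\ldots$, the spectral norm of the residual rises to at least $n^{2/9-o(1)}$, and at least $1.6\ln n$ iterations are needed.
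\end{abstract}

\section{Introduction and preliminaries}

Iterations that invert a matrix using only products and sums are usually compared by the number of products they need. Let $A\in\R^{n\times n}$ be invertible, let $X_k$ approximate $A^{-1}$, and put $F_k=I-AX_k$. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

The Hyper-Power method of order $p$ satisfies $F_{k+1}=F_k^p$. The Schulz method \textbf{HP2} \cite{Sch} has order $2$ and uses two products per iteration. The method \textbf{HP3} has order $3$ and uses three, while \textbf{IHP9} \cite{PP} has order $9$ and uses five. Pan and Schreiber \cite{PS} showed that rescaling the Schulz iterates, with the help of bounds for the singular values, asymptotically halves the number of iterations.

Coefficients can also be computed from the current residual. An early example is the self-preconditioned minimal residual iteration of Chow and Saad \cite{CS}. Recent ones are the method OPM \cite{OPM} and the adaptive Newton--Schulz schemes in \cite{PRISM,TC}. Kostadinov, Krsti\'c, Rajkovi\'c and Petkovi\'c \cite{KKRP} introduced the method \textbf{SSHP2},
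\begin{equation}\label{method}
X_{k+1}=X_k\bigl((\alpha_k+\beta_k)I+\beta_kF_k\bigr),
\end{equation}
where $(\alpha_k,\beta_k)$ minimizes $\|F_{k+1}\|_F$. A Schulz step is taken if the minimizer is not unique. Their algorithm uses three products per iteration. They give conditions for convergence and note that the spectral radius of $F_k$ need not decrease, but they do not bound the number of iterations. On random matrices with entries uniform in $[-1,1]$, SSHP2 used fewer products than HP2, HP3 and IHP9 \cite[Table 3]{KKRP}.

Iteration counts on random matrices have been studied for eigenvalue algorithms \cite{DT}, the Neumann series \cite{ZT} and first-order optimization methods \cite{PMPP,PeS}. We know of no such result for \eqref{method}. The difficulty is that each step depends on a spectrum already folded by all previous steps, and this feedback must be controlled for a number of steps of order $\ln n$.

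In this paper we determine limits on the performance of SSHP2 for matrices with independent, identically and symmetrically distributed subgaussian entries. This class includes the random test matrices of \cite{KKRP}. We work in exact arithmetic, with exact minimization and $X_0=\alpha A^T$, and let $n\to\infty$. With limiting probability about $83\%$ we are in a case where the published algorithm needs more products than even HP2, once HP2 is scaled by $\|A\|_2$. In the other case the residual becomes polynomially large in the spectral norm.

The reason for the lower bound is a conflict between two parts of the spectrum of $AX_k$. Up to a rescaling, a step that multiplies the small eigenvalues by $1+b$ multiplies the errors of the eigenvalues near $1$ by $1-b$. The optimal scaling of \cite{PS} corresponds to $b=3$. Minimizing the Frobenius norm forces these errors to decay, and we show that this limits the average gain per step to $3^{16/17}=2.812\ldots<2\sqrt2$.

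Section \ref{spec} describes the iteration in terms of the spectrum. Section \ref{conv} contains the main result, Theorem \ref{main}. Section \ref{comp} compares the methods, and Section \ref{concl} lists open questions.

\section{The iteration on the spectrum}\label{spec}

Throughout, the entries of $A$ are independent copies of a fixed real subgaussian random variable whose law is symmetric about $0$. We take $X_0=\alpha A^T$, where $\alpha\ne0$ may depend on $A$. For $k\ge1$ the residual $F_k$ depends neither on $\alpha$ nor on the scale of $A$, so we assume that the entries have variance $1$.

Let $x_{1,k},\dots,x_{n,k}$ be the eigenvalues of $AX_k$ in a fixed eigenbasis of $AA^T$, and let $\nu_k$ be their empirical probability measure. Put
\[
m_k=\int x\,d\nu_k,\qquad S_k=\int x(1-x)^2d\nu_k,\qquad N_k=\int x^2(1-x)^2d\nu_k,\qquad f_b(x)=x(1+b-bx).
\]
If a step maps $x$ to $x'$, its normal equations say that $1-x'$ is orthogonal to $x$ and $x^2$. Hence, as in \cite[Theorem 3.1]{KKRP}, for $k\ge1$ we have $\int x(1-x)\,d\nu_k=0$ and $\|F_k\|_F^2=n(1-m_k)$, provided the preceding step was a minimizing one.

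\begin{lem}\label{step}
Suppose that $\int x(1-x)\,d\nu_k=0$ and that $\nu_k$ charges two distinct nonzero points. Then
\[
x_{i,k+1}=s_kf_{b_k}(x_{i,k}),\qquad b_k=\frac{S_k}{N_k},\qquad s_k=\frac{m_k}{m_k-b_kS_k}=\frac{m_{k+1}}{m_k}\ge1 .
\]
\end{lem}
\begin{proof}
Drop the index $k$. Since $\int x^2(1-x)\,d\nu=-S$, we have $\int x(1-x)f_b\,d\nu=-S+bN=0$. Also $\int f_b\,d\nu=m$ and $\int xf_b\,d\nu=\int f_b^2d\nu=m-bS>0$. Thus $1-sf_b$ is orthogonal to $x$ and $x(1-x)$.
\end{proof}

Let $y_1\le\dots\le y_n$ be the eigenvalues of $AA^T/n$. Let $\mu$ be the Marchenko--Pastur law, with density $(2\pi)^{-1}\sqrt{(4-y)/y}$ on $(0,4)$. Fix $0<\delta<1/20$. The following known estimates hold with probability tending to $1$.
\begin{itemize}
\item[(R1)] $\bigl|n^{-1}\#\{i:y_i\in J\}-\mu(J)\bigr|\le n^{-1+\delta}$ for every interval $J$.
\item[(R2)] $n^{-2/3-\delta}\le|y_n-4|\le n^{-2/3+\delta}$.
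\item[(R3)] $y_1\ge n^{-2-\delta}$.
\end{itemize}
Here (R1) follows from the rigidity estimate \cite[Theorem 1.1 and (1.13)]{AEK}, and (R3) from \cite{RV}. By \cite{Sos}, $2^{-4/3}n^{2/3}(y_n-4)$ converges in law to the continuous Tracy--Widom distribution $\mathrm{TW}_1$. This gives (R2). For the event $\E=\{y_n<4\}=\{\|A\|_2<2\sqrt n\}$ it also gives
\begin{equation}\label{tw}
\mathbb P(\E)\longrightarrow \mathrm{TW}_1(0)=0.8319\ldots
\end{equation}
From now on we assume (R1)--(R3), take $n$ large, and put $\eta=n^{-1+2\delta}$. The rest of the argument is deterministic. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, do not depend on $n$ or $k$.

The first four moments of $\mu$ are $1,2,5,14$. By the normal equations, the first step is therefore
\begin{equation}\label{first}
x_{i,1}=\bigl(\tfrac43+O(n^{-1+\delta})\bigr)y_i-\bigl(\tfrac13+O(n^{-1+\delta})\bigr)y_i^2 ,
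\end{equation}
with coefficients independent of $i$. The limiting residual polynomial is a Chebyshev polynomial of the second kind, as is familiar for this law \cite{PeS}. What matters here is that $y(4-y)/3$ vanishes at the upper edge $y=4$. Writing $\zeta_k=\max\{0,-\min_ix_{i,k}\}$, we get from (R2)
\begin{equation}\label{zeta1}
\zeta_1=0\ \text{ on }\E,\qquad \zeta_1\asymp y_n-4\ \text{ off }\E .
\end{equation}

With $y=4\sin^2\psi$ we have $d\mu=\frac4\pi\cos^2\psi\,d\psi$ and $y(4-y)/3=\frac43\sin^22\psi$. Pairing $\psi$ with $\frac\pi2-\psi$ shows that the image of $\mu$ has the arcsine density $\rho_1(x)=\pi^{-1}(x(\frac43-x))^{-1/2}$ on $(0,\frac43)$. The errors in \eqref{first} move both preimages of any point of $[0,1]$ by a relative amount $O(n^{-1+\delta})$. Identifying densities with measures, we obtain
\begin{equation}\label{start}
|\nu_1(J)-\rho_1(J)|\le\eta\qquad\text{for every interval }J\subset(-\infty,1].
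\end{equation}

For each fixed $k$, it follows by induction that $\nu_k$ converges, with uniformly bounded support, to the law obtained by applying Lemma \ref{step} repeatedly to $\rho_1$. This law has no atoms. We need the following limits, where $w_k$ and $M_k$ are defined by
\begin{equation}\label{wM}
w_1=\frac{\sqrt3}{2\pi},\qquad w_{k+1}=\frac{w_k}{\sqrt{s_k(1+b_k)}},\qquad M_1=\frac43,\qquad M_{k+1}=\max_x s_kf_{b_k}(x)=\frac{s_k(1+b_k)^2}{4b_k}.
\end{equation}
\begin{equation}\label{table}
\begin{array}{c|cccccc}
k&b_k&s_k&m_k&w_k&S_k/w_k&M_{k+1}\\\hline
1&3/2&6/5&2/3&0.2757&0.269&5/4\\
2&3/2&100/91&4/5&0.1592&0.302&1.1447\\
3&1.659&1.055&80/91&0.0960&0.287&1.1239\\
4&1.664&1.031&0.9274&0.0573&0.291&1.0992
\end{array}
\end{equation}
The decimals are rounded. All the integrals involved are integrals against $\rho_1$ of polynomials of degree at most $32$, so they equal the averages over the $33$ points $\frac43\sin^2(\pi l/33)$, $0\le l\le32$. The last row also gives $m_5>0.955$ and $w_5<0.035$.

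For larger $k$ we keep track only of the part of the spectrum that is never folded after the first step. Let $\rho_{k+1}$ be the image of $\rho_k$ restricted to $x\le(1+b_k)/(2b_k)$, the increasing branch of $s_kf_{b_k}$. Write
\[
\rho_k(x)=w_kx^{-1/2}h_k(x),\qquad 0<x<M_k .
\]
With $x'=s_kf_{b_k}(x)$ and $v=b_kx/(1+b_k)$, a change of variables gives
\begin{equation}\label{hrec}
h_{k+1}(x')=h_k(x)\frac{\sqrt{1-v}}{1-2v},\qquad 1-\frac{x'}{M_{k+1}}=(1-2v)^2,\qquad h_k(0)=1 .
\end{equation}

\begin{lem}\label{branch}
Let $k\ge2$. Suppose that for $1\le j<k$ we have $7/5\le b_j\le2$ and $M_j\le4/3$, and that all eigenvalues on the decreasing branch of $s_jf_{b_j}$ are mapped above $3/4$. Then:
\begin{itemize}
\item[\textbf{(a)}] $h_k(x)\sqrt{1-x/M_k}$ is nondecreasing, and hence at least $1$;
\item[\textbf{(b)}] $h_k(x)\le(1-x)^{-2/3}$ for $0\le x<1$;
\item[\textbf{(c)}] $\nu_k(J)\ge\rho_k(J)-\eta$ for every interval $J$, and $\nu_k(J)\le\rho_k(J)+\eta$ if $J\subset(-\infty,3/4]$.
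\end{itemize}
\end{lem}
\begin{proof}
We pass from $j$ to $j+1$, starting with $h_1(x)=(1-3x/4)^{-1/2}$ and \eqref{start}.

\textbf{(a)} By \eqref{hrec}, the new function is the old one multiplied by $\sqrt{(1-v)/(1-x/M_j)}$. This factor is nondecreasing because $b_j/(1+b_j)\le1/M_j$.

\textbf{(b)} If $x'<1$, then $u=b_jx<1$, $v\le5u/12$ and $1-x'\le(1-x)(1-u)$. The identity
\[
\bigl(1-\tfrac56u\bigr)^2-\bigl(1-\tfrac5{12}u\bigr)(1-u)\bigl(1-\tfrac13u\bigr)=\tfrac1{36}u(3-7u+5u^2)\ge0
\]
gives $(1-2v)^2/(1-v)\ge(1-u)(1-u/3)\ge(1-u)^{4/3}$. Now use \eqref{hrec}.

\textbf{(c)} The preimage of $J$ under the increasing branch is an interval $J'\subset(-\infty,1]$ with $\rho_j(J')=\rho_{j+1}(J)$ and $\nu_j(J')\le\nu_{j+1}(J)$. If $J\subset(-\infty,3/4]$, then $J'\subset(-\infty,3/4]$ and $\nu_j(J')=\nu_{j+1}(J)$.
\end{proof}

The hypotheses hold for $j=1,2,3$ by \eqref{table}: the limits of $s_jf_{b_j}(M_j)$ are $0.8$, $0.85\ldots$ and $0.91\ldots$. Under these hypotheses nonnegative eigenvalues stay nonnegative, and
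\begin{equation}\label{zeta}
\zeta_{j+1}=s_j\zeta_j(1+b_j+b_j\zeta_j),\qquad (1+\zeta_j)^2\le1+\zeta_{j+1}\le C(1+\zeta_j)^2 .
\end{equation}

\section{Convergence analysis}\label{conv}

For $k\ge4$ consider the condition
\[
(P_k)\qquad M_k\le\tfrac98,\qquad M_{k+1}\le\tfrac98,\qquad 1.45\le b_k\le2,\qquad S_k\le0.325\,w_k .
\]
By \eqref{table}, $(P_4)$ holds. Under $(P_k)$ all eigenvalues of $AX_k$ are at most $9/8$, and $f_{b_k}(9/8)\ge27/32$. So the hypotheses of Lemma \ref{branch} hold for $j=k$. The central lemma shows that $(P_k)$ reproduces itself, whatever the distribution of the folded part of the spectrum.

\begin{lem}\label{inv}
For every sufficiently small constant $c_0>0$ the following is true. If $k\ge4$, the conditions $(P_4),\dots,(P_k)$ hold, and
\begin{equation}\label{small}
\eta(1+\zeta_k)^8\le c_0w_k,
\end{equation}
then $(P_{k+1})$ holds.
\end{lem}
\begin{proof}
We omit the index $k$. Let $\varphi$ be a polynomial of degree at most $8$ with bounded coefficients. By Lemma \ref{branch}(c) and \eqref{small}, each of the following operations on $\int\varphi\,d\nu$ causes an error $O(c_0w)$:
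\begin{itemize}
\item discarding the negative eigenvalues;
\item replacing $\nu$ by $\rho$ on a subinterval of $[0,3/4]$;
\item bounding $\nu$ below by $\rho$ on $[0,1]$, when $\varphi\ge0$ there.
\end{itemize}
The last two follow by integrating over the level sets of $\varphi$. By \eqref{zeta}, the same is true for $\nu_{k+1}$ and degree at most $4$. Since $\rho_{k+1}\ge w_{k+1}$ on $(0,1)$, Lemma \ref{step} applies to $\nu_{k+1}$. All explicit integrals below are evaluated with the Beta function.

\medskip\noindent\textbf{Step 1: the bound for $S_{k+1}$.}
Let $\theta_1\le1/b$ and $\theta_2\ge1$ be the roots of $sf_b(x)=1$. We have $s\le1/m_4<1.08$ and $b\ge1.45$, so $sf_b(9/8)<1$ and $\theta_2<9/8$. Put
\[
B=\theta_2/\theta_1,\qquad \xi=x/\theta_2,\qquad u=B\xi .
\]
Then $sf_b(x)=f_B(\xi)$. Hence $M_{k+1}=(1+B)^2/(4B)$, which gives $b\le B\le2$. Also $w\sqrt{\theta_2}=w_{k+1}\sqrt{1+B}$.

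For $d\tilde\omega=\xi(1-\xi)^2d\nu$ the normal equations give $\int(1-u)\,d\tilde\omega=0$. Therefore
\[
S_{k+1}=\int(1-u)\Bigl[(1+B-u)(1-u)+\frac{B^2}4\Bigr]d\tilde\omega .
\]
The bracket is a square, so the integrand is nonpositive for $u\ge1$. For $0\le u\le1$ we have $x\le1/b<0.7$, and
\[
h(x)\le(1-x)^{-2/3}\le\frac{9-2x}{9-8x}\le\frac{1-\xi/4}{1-\xi}.
\]
The middle inequality holds because $(1-x)^2(9-2x)^3-(9-8x)^3=x^2(81-198x+124x^2-8x^3)\ge0$ on $[0,0.7]$. The last one uses $\xi\ge8x/9$. Consequently $S_{k+1}/w_{k+1}\le\sqrt{(1+B)/B^3}\,G(B)+O(c_0)$, where
\begin{align*}
G(B)&=\int_0^1\sqrt u\,(1-u)\Bigl[(1+B-u)(1-u)+\frac{B^2}4\Bigr]\Bigl(1-\frac uB\Bigr)\Bigl(1-\frac u{4B}\Bigr)du\\
&=\frac{B^2}{15}+\frac{7B}{60}+\frac{53}{1260}-\frac{20}{693B}+\frac8{3003B^2}\ \le\ \frac{B^2}{15}+\frac{7B}{60}+0.0283 .
\end{align*}
The square of the last expression, multiplied by $(1+B)/B^3$, is convex in $B$. It is less than $0.324^2$ at $B=1.45$ and at $B=2$. Thus $S_{k+1}\le0.325\,w_{k+1}$.

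\medskip\noindent\textbf{Step 2: the lower bound for $b_{k+1}$.}
For $j\in\{k,k+1\}$, Lemma \ref{branch}(a) gives
\begin{equation}\label{SN}
\frac{\frac98S_j-N_j}{w_j}\ge\frac98\int_0^1\sqrt{x(1-8x/9)}\,(1-x)^2dx-O(c_0)\ge0.142 .
\end{equation}
Indeed, with the upper limit $9/8$ the main term would be $(\frac98)^{5/2}\frac\pi8\cdot\frac{277}{1024}>0.1425$, and the interval $[1,9/8]$ contributes less than $0.0003$. Now Step 1 yields $\frac98-1/b_{k+1}\ge0.142/0.325$, so $b_{k+1}>1.45$.

Put $V=bS$. From $(P_k)$ and \eqref{SN} with $j=k$ we also get
\begin{equation}\label{V}
0.44\,w\le\frac{0.142\,b^2}{9b/8-1}\,w\le V\le0.65\,w .
\end{equation}

\medskip\noindent\textbf{Step 3: two moment bounds.}
Write $f=f_b(x)$. We claim that
\begin{equation}\label{LU}
\Lambda:=\int f(1-f)^2(2f-1)\,d\nu\ge0.004\,w,\qquad U:=\int f(1-f)^2d\nu\ge0.136\,w .
\end{equation}
Let $d\omega=x(1-x)^2d\nu$ and $r=bx-1$. Then $\int d\omega=S$, $\int r\,d\omega=0$, and $r\le Y:=9b/8-1$ on the spectrum. Moreover $\Lambda=\int\Phi(r)\,d\omega$, where
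\[
\Phi(r)=r^2(b-r)(2f-1)=br^2+(2b-3)r^3-\Bigl(4-\frac2b\Bigr)r^4+\frac2br^5 .
\]
Set $\tau=0.35b-0.01$, $\gamma=0.02(b+1)$ and $\Psi(r)=\Phi(r)-\tau r+\gamma$. Then
\begin{equation}\label{dual}
\Lambda=\int\Psi(r)\,d\omega-\gamma S .
\end{equation}

We first check that $\Psi\ge0$ on $[0,Y]$. On $[0,1/4]$ the function $\Phi(r)/r^2$ is concave, with end values $b$ and $\frac32b-1+\frac5{32b}$. Both are at least $(4b-2)/3$. So $\Psi$ is bounded below there by a quadratic with discriminant
\[
\tau^2-\tfrac43\gamma(4b-2)=(5b-7)(95b-229)/30000\le0 .
\]
Next, expanding in $d=2-b\in[0,0.55]$ gives
\[
\Psi(Y)\ge0.003+d\,(0.207-0.522d+0.276d^2)>0 .
\]
Finally, $\Phi$ has only real zeros and is positive on $(0,Y]$. Hence $\Phi'$ changes sign at most once there and is log-concave where it is positive. The set $\{r\in[0,Y]:\Phi'(r)\ge\tau\}$ is thus an interval. It contains $1/4$, since $\Phi'(1/4)=\frac78b-\frac{13}{16}+\frac{21}{128b}>\tau$. Therefore the minimum of $\Psi$ on $[1/4,Y]$ is attained at an endpoint, and is nonnegative.

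It remains to integrate over $-1\le r<0$, that is, over $0\le x<1/b$. Here
\[
\Psi(r)/|r|=\tau+\gamma/|r|-|r|(b-r)(1-2f)
\]
is increasing while $f\le1/2$, and positive afterwards. So $\Psi$ changes sign once, from negative to positive, at some $x=x_*$.

Let $p(x)=1-\frac{14}9x+\frac25x^2$, which is positive and decreasing on $[0,0.7]$. We have
\[
(1-x)^2(1-8x/9)^{-1/2}=1-\tfrac{14}9x+\tfrac{11}{27}x^2+\cdots .
\]
The omitted coefficients are nonnegative, being second differences of the moments of the arcsine law on $[0,8/9]$. Together with Lemma \ref{branch}(a), this shows that $q(x)=(1-x)^2h(x)/p(x)$ is nondecreasing on $[0,0.7]$, with $q(0)=1$. In particular $\Psi q\ge q(x_*)\Psi$ on $[0,1/b]$, and $q(x_*)\ge1$.

Substitute $u=bx$, so that $f=u(1+b-u)/b$. With coefficients rounded to six places,
\begin{align*}
L_1(b)&:=\int_0^1\Psi(u-1)\,p(u/b)\sqrt u\,du\\
&=0.055873\,b-0.047582+0.012111\,b^{-1}-0.011955\,b^{-2}+0.001872\,b^{-3},\\
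L_2(b)&:=\frac45\int_0^1(1-u)^2(1+b-u)\Bigl(\frac94-2f\Bigr)p(u/b)\sqrt u\,du\\
&=0.193016\,b+0.009440-0.043145\,b^{-1}+0.015452\,b^{-2}-0.001498\,b^{-3}.
\end{align*}
Both functions are concave on $[1.45,2]$. At the two endpoints $L_1$ exceeds $0.0366$ and $0.0674$, and $L_2$ exceeds $0.266$ and $0.377$. Comparing with convex functions at the endpoints, we get
\[
L_1(b)\ge(0.325\gamma+0.0042)\,b^{3/2},\qquad L_2(b)\ge0.133\,b^{3/2}.
\]
Now \eqref{dual} gives $\Lambda/w\ge b^{-3/2}L_1(b)-0.325\gamma-O(c_0)\ge0.004$. Also $U-\frac45\Lambda=\frac45\int f(1-f)^2(\frac94-2f)\,d\nu$, and this integrand is nonnegative on $[0,9/8]$. Since $q\ge1$, we obtain $U/w\ge0.0032+0.133-O(c_0)\ge0.136$. This proves \eqref{LU}.

\medskip\noindent\textbf{Step 4: the upper bounds for $b_{k+1}$ and $M_{k+2}$.}
Let $\theta_1'<\theta_2'$ be the roots of $s_{k+1}f_{b_{k+1}}(x)=1$. As in Step 1, $1\le\theta_2'<9/8$, and it suffices to prove $\theta_2'<2\theta_1'$. The normal equations for $\nu_{k+1}$ give
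\[
\int x(x-\theta_2')^2(2x-\theta_2')\,d\nu_{k+1}=(2\theta_1'-\theta_2')\int x(x-\theta_2')^2d\nu_{k+1}.
\]
The last integral is at least $cw-O(c_0w)>0$, so we must show that the left side is positive. Put $t=1-\theta_2'/s\ge-1/8$. Since $\int f\,d\nu=m$ and $\int f(1-f)\,d\nu=V$, the left side equals $s^4H$, where
\[
H=\Lambda-2t\bigl(V-\tfrac52U\bigr)+t^2\bigl((1+t)m-4V\bigr).
\]
We always have $m\ge0.927$ and $w\le0.058$. We complete the square in three cases, using \eqref{V} and \eqref{LU}.
\begin{itemize}
\item Let $t\ge0$ and $k\ge5$. Then $m\ge0.955$, $w\le0.035$, $V-\frac52U\le0.31w$ and $m-4V\ge0.864$. So $H/w\ge0.004-0.31^2\cdot0.035/0.864>0$.
\item Let $t\ge0$ and $k=4$. By \eqref{table}, $V\le0.49w$. So $H/w\ge0.004-0.15^2\cdot0.058/0.77>0$.
\item Let $t<0$. The identity $S_{k+1}=s^3(U-V^2/m)$ and Step 1 give $U\le0.24w$. Hence $\frac52U-V\le0.16w$, while $\frac78m-4V\ge0.66$. So $H/w\ge0.004-0.16^2\cdot0.058/0.66>0$.\qedhere
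\end{itemize}
\end{proof}

Fix a small $c_0$, and let $K$ be the first index $k\ge4$ for which \eqref{small} fails. By Lemma \ref{inv}, $(P_k)$ holds for $4\le k\le K$. The index $K$ is finite, because $\frac12\le w_{k+1}/w_k\le2.45^{-1/2}$ in this range. By \eqref{zeta},
\begin{equation}\label{upto}
\eta(1+\zeta_k)^4\le Cc_0w_k,\qquad 4\le k\le K .
\end{equation}
We can now bound the rate of convergence from both sides.

\begin{thm}\label{rate}
Under \textup{(R1)--(R3)}, for large $n$ and $1\le k\le K$, we have $\|F_k\|_2>1/2$, $\|F_k\|_F^2\asymp nw_k$, and
\[
c\,3^{-8k/17}\le w_k\le C\,2.45^{-k/2}.
\]
\end{thm}
\begin{proof}
Lemma \ref{branch} and \eqref{upto}, or \eqref{start} when $k=1$, give $\nu_k([0,1/2))\asymp w_k$. This proves $\|F_k\|_2>1/2$ and $\|F_k\|_F^2\ge cnw_k$. The eigenvalues $x\ge1/2$ contribute at most $2S_k+O(w_k)$ to $\int(1-x)^2d\nu_k$, and the negative ones contribute $O(w_k)$. Thus $\|F_k\|_F^2\asymp nw_k$. The upper bound for $w_k$ follows from \eqref{wM}.

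For the lower bound, Chebyshev's inequality shows that $|1-x_{i,j}|>w_j^{1/4}$ for at most $Cnw_j^{1/2}$ indices $i$. Choose a large constant $j_0$. We may assume $k>j_0$. Then at least $3n/4$ indices satisfy $|1-x_{i,j}|\le w_j^{1/4}$ for all $j_0\le j\le K$. The limit of $\nu_{j_0}$ has no atoms, so at least $n^2/2$ ordered pairs $(i,l)$ of these indices satisfy $|x_{i,j_0}-x_{l,j_0}|\ge c$. For each such pair,
\[
\frac{|x_{i,j+1}-x_{l,j+1}|}{|x_{i,j}-x_{l,j}|}=s_j\bigl|1+b_j-b_j(x_{i,j}+x_{l,j})\bigr|\ge(b_j-1)\bigl(1-9w_j^{1/4}\bigr).
\]
The product of the factors $1-9w_j^{1/4}$ is bounded below. Hence
\[
Cw_k\ge\frac1{n^2}\sum_{i,l}(x_{i,k}-x_{l,k})^2\ge c\prod_{j=j_0}^{k-1}(b_j-1)^2 .
\]
By convexity, $(1+b)^4\le81(b-1)$ on $[1.45,2]$, since this holds at both endpoints. Also $\prod_js_j\le1/m_1$, so $\prod_{j=j_0}^{k-1}(1+b_j)\asymp w_k^{-2}$. It follows that $w_k\ge c\,3^{-8k}w_k^{-16}$, as required.
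\end{proof}

Let $T$ be the first $k\ge1$ with $\|F_k\|_2\le1/2$, and let $T=\infty$ if there is none. A lower bound for $T$ applies to every stopping tolerance below $1/2$, in either norm. We now state the main result.

\begin{thm}\label{main}
Let the entries of $A\in\R^{n\times n}$ be independent copies of a fixed symmetric subgaussian random variable of variance $1$. Run \textup{SSHP2} in exact arithmetic, with exact minimization, from $X_0=\alpha A^T$, $\alpha\ne0$. The event $\E=\{\|A\|_2<2\sqrt n\}$ has probability tending to $\mathrm{TW}_1(0)=0.8319\ldots$ For every $\varepsilon>0$, the following hold outside an event whose probability tends to $0$.
\begin{itemize}
\item[\textbf{(a)}] On $\E$,
\[
T\ge\Bigl(\frac{17}8-\varepsilon\Bigr)\log_3n,\qquad\text{where}\quad\frac{17}{8\ln3}=1.934\ldots
\]
Moreover, there is $K\le2.24\ln n$ such that $\|F_K\|_F\le n^\varepsilon$ and $\|F_k\|_2\le1$ for $1\le k\le K$.
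\item[\textbf{(b)}] Off $\E$,
\[
\max_{1\le k<T}\|F_k\|_2\ge n^{2/9-\varepsilon}\qquad\text{and}\qquad T\ge\Bigl(\frac{17}{24\ln3}+\frac2{3\ln2}-\varepsilon\Bigr)\ln n=(1.606\ldots-\varepsilon)\ln n .
\]
\end{itemize}
\end{thm}
\begin{proof}
The probability of $\E$ is given by \eqref{tw}. Take $\delta$ small in terms of $\varepsilon$. By Theorem \ref{rate},
\begin{equation}\label{TK}
T>K\ge\tfrac{17}8\log_3(1/w_K)-C .
\end{equation}

\textbf{(a)} By \eqref{zeta1} and \eqref{zeta}, all eigenvalues stay in $[0,2]$ for $1\le k\le K$. So $\|F_k\|_2\le1$ in this range, and $w_K\asymp\eta=n^{-1+2\delta}$. The other claims follow from \eqref{TK} and Theorem \ref{rate}, since $2/\ln2.45<2.24$.

\textbf{(b)} We first locate $K$. By \eqref{wM} and \eqref{zeta},
\[
\zeta_{k+1}w_{k+1}^2=\zeta_kw_k^2\Bigl(1+\frac{b_k}{1+b_k}\zeta_k\Bigr).
\]
Since $\zeta_k$ at least doubles at each step, $\zeta_kw_k^2\asymp\zeta_1$ up to the first index $k_1$ with $\zeta_{k_1}>1$. Condition \eqref{small} holds up to that index, because $\eta=o(\zeta_1^{1/2})$. Afterwards $1+\zeta_k$ is at least squared at each step, so $k_1<K\le k_1+O(\ln\ln n)$. With \eqref{zeta1} and (R2) we get
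\[
w_K=n^{-1/3+O(\delta)},\qquad W:=w_K/\eta=n^{2/3+O(\delta)} .
\]

Next we bound $T-K$, assuming $T<\infty$. We use a classical discretization argument for polynomials; compare \cite{EZ}. Whatever the later coefficients are, $F_T=R(AX_K)$ for a polynomial $R$ with $R(0)=1$ and $\deg R\le2^{T-K}$. Put $x=M_K\sin^2(\phi/2)$, $0\le\phi\le\pi$. By Lemma \ref{branch}(a), $\rho_K(x)\,dx\ge w_K\,d\phi$. By Lemma \ref{branch}(c), every $\phi$-interval of length $2/W$ therefore contains an eigenvalue, and there $|R|\le1/2$. Let $\|R\|\ge1$ be the maximum of $|R|$ on $[0,M_K]$. Bernstein's inequality for trigonometric polynomials gives
\[
\|R\|\le\tfrac12+2^{T-K}\,\frac2W\,\|R\| .
\]
Hence $2^{T-K}\ge W/4$. Together with \eqref{TK}, this proves the bound for $T$. It also shows that $T>K+2$.

Finally, let $z=\zeta_{K+1}$. The failure of \eqref{small} at $K$, with \eqref{zeta}, gives $z^4\ge cW$. The eigenvalues in $[1/4,1/2]$ and the negative ones show that $S_{K+1}\ge c_1w_K-\eta(1+z)^3$ for a constant $c_1>0$. If $(1+z)^3\ge c_1W/2$, then $\|F_{K+1}\|_2\ge cW^{1/3}$. Otherwise $S_{K+1}\ge c_1w_K/2$. Since $\|F_{K+1}\|_F\le\|F_K\|_F$, we also have
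\[
N_{K+1}\le Cw_K+\eta(1+z)^4\le C\eta z^4 .
\]
Then $b_{K+1}\ge cW/z^4$, and Lemma \ref{step} gives $\|F_{K+2}\|_2\ge b_{K+1}z^2\ge cW/z^2\ge cW^{1/3}$. In both cases the residual reaches $n^{2/9-O(\delta)}$.
\end{proof}

\begin{rem}
\textup{Algorithm 1 of \cite{KKRP} also takes a Schulz step when the ratio $(m_kN_k-S_k^2)/(m_k\int x^4d\nu_k)$ falls below a tolerance. For $1\le k\le K+1$ this ratio is at least $c\min\{1,N_k\}\ge c\eta$, and its counterpart at $k=0$ tends to $3/28$. So Theorem \ref{main} remains true for every tolerance at most $1/n$.}
\end{rem}

\section{Comparison with other methods}\label{comp}

By (R1) and (R3), $y_1=n^{-2+o(1)}$ in probability. Call $X_0=A^T/\beta$ \emph{spectrally scaled} if $\|A\|_2^2\le\beta\le C\|A\|_2^2$. For our matrices $\beta=5\|A\|_F^2/n$ has this property with probability tending to $1$.

From such a start, the Hyper-Power method of order $p$ reaches any fixed Frobenius tolerance in $(2+o(1))\log_pn$ iterations, because $F_k=F_0^{p^k}$. The scaled Schulz method of \cite{PS}, given the bounds (R2) and (R3) with $\delta\to0$, needs $(1+o(1))\log_2n$ iterations.

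The experiment in \cite[Table 3]{KKRP} uses $X_0=2A^T/\|A\|_F^2$ instead. The smallest eigenvalue of $AX_0$ is then $n^{-3+o(1)}$. This increases the leading cost of each Hyper-Power method by one half, but has no effect on SSHP2. The table lists the number of products divided by $\ln n$, to leading order.

\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Method&Products per step&Spectrally scaled $X_0$&$X_0=2A^T/\|A\|_F^2$\\\hline
HP2&2&5.771&8.656\\
HP3&3&5.461&8.192\\
IHP9&5&4.551&6.827\\
Scaled Schulz \cite{PS}&2&2.885&--\\
SSHP2 on $\E$&3&$\ge5.802$&$\ge5.802$\\
SSHP2 off $\E$&3&$\ge4.819$&$\ge4.819$\\\hline
\end{tabular}
\end{center}

\begin{cor}
In the setting of Theorem \ref{main}, fix a Frobenius tolerance below $1/2$, count three products per iteration of \textup{SSHP2}, and scale the Hyper-Power methods spectrally. Then \textup{SSHP2} uses more products than \textup{IHP9} with probability tending to $1$. It uses more products than both \textup{HP2} and \textup{HP3} with probability at least $0.8319-o(1)$.
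\end{cor}

These statements are asymptotic. The margin over HP2 is small, and we make no claim about a particular dimension such as $n=2000$. The product count also depends on the implementation. One can form $F_{k+1}$ as a linear combination of $I$, $F_k$ and $F_k^2$ instead of recomputing it from $A$, which saves one product per step. The corollary does not cover that variant. Theorem \ref{main} does, and shows that it still needs asymptotically at least $34\%$ more iterations than the scaled Schulz method on $\E$, and at least $11\%$ more off $\E$.

\section{Conclusion and further research}\label{concl}

On the square random matrices considered here, the advantage of the published SSHP2 algorithm over IHP9 disappears asymptotically once the initial matrix is scaled spectrally. With limiting probability at least $0.83$, so does its advantage over the Schulz method. In addition, no bound on the spectral radii of its residuals that is independent of $n$ can hold with probability tending to $1$. The following questions remain open.
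\begin{itemize}
\item Do the coefficients $b_k$ of the limiting recursion converge? Our estimates place the average gain per step between $2.45$ and $3^{16/17}$.
\item What is the true size of $T$? Our upper bound covers only the event $\E$, and only the phase before $\|F_k\|_F$ reaches $n^\varepsilon$. Off $\E$, we expect the negative eigenvalues to make the method slower than on $\E$, but we have not proved this.
\item What are the corresponding rates with three or more optimized coefficients?
\end{itemize}

\end{document}
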